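\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hm}{H_{\mathrm{misfit}}}

\title{A short convergence proof for Hessian-based sparse quadrature
in infinite-dimensional Bayesian inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we give a short, self-contained proof of the theorem of Chen,
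Villa and Ghattas on the dimension-independent convergence of Hessian-based
sparse Gauss--Hermite quadrature. For a prior covariance $\cA^{-\alpha}$ over
a $d$-dimensional domain, their theorem bounds the error with $N$ indices by
$O(N^{-s})$ for $s<\alpha/d-1$. We replace the multivariate Hermite analysis
behind it by one univariate inequality, applied in each variable in turn. With
the same hypotheses and the same index sets, the argument gives every
$s<2\alpha/d-1$. A quadratic integrand shows that no exponent above
$2\alpha/d-1$ is possible.
\end{abstract}

\section{Introduction}

Predictions from a Bayesian inverse problem are integrals of a quantity of
interest (QoI) against the posterior measure. If the unknown is a random
field, these integrals have infinitely many variables, and each value of the
integrand may cost the solution of a differential equation. One therefore
wants quadrature rules whose convergence rate does not depend on the number
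of variables.

Chen, Villa and Ghattas \cite{CVG} expand the unknown in the eigenfunctions of
the inverse Hessian of the negative log-posterior, taken at the maximum a
posteriori (MAP) point, and apply a sparse Gauss--Hermite rule to the
coefficients. Their main result \cite[Theorem 4.5]{CVG} concerns integrands
whose $k$-th derivatives along these eigenfunctions have mean square $O(k!)$.
It states that $N$ indices, selected by explicit weights $b_\nu$, give an
error $O(N^{-s})$ for $s<\alpha/d-1$.

Most of the work in that proof is done by a general theorem of Chen
\cite{Chen}. There the integrand is expanded in multivariate Hermite
polynomials, and an identity of Bachmayr, Cohen, DeVore and Migliorati
\cite{BCDM} converts bounds on derivatives into bounds on coefficients. The
sparse rule is shown to be exact on downward closed polynomial spaces, its
values on the remaining polynomials are estimated through Cram\'er's
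inequality, and a weighted summability lemma absorbs the resulting factors.
The Hermite expansion also underlies the related and later analyses
\cite{EST,Dung,DNSZ,DHNS}. Some of them improve the rate by using the
cancellation of odd terms, an idea developed for bounded parameters by Zech
and Schwab \cite{ZS}.

We work directly with the differences $\triangle_n$ of successive quadrature
rules. More specifically, we bound a weighted sum of these differences in one
variable by the even derivatives of the integrand, see \eqref{eq:key}. The
undifferentiated term in this bound has coefficient exactly one, so the bound
can be iterated over any number of variables. The result is a weighted
$\ell^1$ bound on the multivariate differences, and the error is then at most
a constant divided by the smallest weight left out of the index set. None of
the steps listed in the previous paragraph is needed. Since a one-point rule
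is already exact on linear functions, first derivatives never appear in the
bound, and we reach every $s<2\alpha/d-1$.

Our tools are classical. Tensorizing univariate error bounds is the standard
analysis of Smolyak's method \cite{WW}. It is carried out for Gauss--Hermite
rules in \cite[Theorem 8.2]{LL} and \cite{KSG2}, in a fixed dimension and with
constants that depend on it. These are the closest arguments known to us,
together with the direct estimates of differences for analytic integrands in
\cite{NTT,HHPS}. Lemma~\ref{lem:1d} is an elementary version of known
univariate estimates, see \cite{MM,KSG1} for the sharp order. The count of the
weights $b_\nu$ follows \cite[Lemma 5.1]{BCDM}, and the multinomial sum that
ends the proof is the easy case $p=1$ of \cite[Theorem 7.2]{CDS}. We prove
each of these facts where it is used. Our contribution is the dimension-free
estimate of Proposition~\ref{prop:main} and its application.

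Section~\ref{sec:setting} recalls the Hessian-based parametrization;
Section~\ref{sec:quad} defines the sparse quadrature and proves the
convergence theorem; Section~\ref{sec:example} gives the example that limits
the rate; and Section~\ref{sec:concl} concludes. Appendix~\ref{app} recovers
the general theorem quoted in \cite{CVG} from the same estimate.

\section{Hessian-based Parametrization}\label{sec:setting}

\subsection{The prior and the Hessian}
Let $X$ be a real separable Hilbert space of functions on a domain in $\R^d$.
The prior is Gaussian with covariance $\cC_0=\cA^{-\alpha}$, where
$\alpha>d/2$. Let $m_1\in X$ be the MAP point and $\Hm$ the Hessian of the
data misfit at $m_1$. The Gaussian approximation of the posterior, which is
exact for linear problems, has mean $m_1$ and covariance
$\cC_1=(\Hm+\cC_0^{-1})^{-1}$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
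\item[A.1] $\cA$ is self-adjoint and positive definite, with an orthonormal
basis of eigenfunctions. The reciprocals of its eigenvalues belong to $\ell^p$
for every $p>d/2$, as they do if the eigenvalues grow like $j^{2/d}$.
\item[A.2] $\Hm+\cC_0^{-1}$ is self-adjoint and positive definite, and
$\langle v,\Hm v\rangle\ge-\gamma\|v\|_X^2$ for all $v$ and some $\gamma\ge0$.
\end{enumerate}
\end{assumption}

Here A.1 is \cite[Assumption 2]{CVG}, and the first part of A.2 is needed for
$\cC_1$ to be a covariance. The second part holds whenever $\Hm$ is bounded,
and also in the positive semi-definite case treated in \cite{CVG}.

Let $\lambda_j^0$ be the eigenvalues of $\cC_0$ and $(\lambda_j,\psi_j)$ the
orthonormal eigenpairs of $\cC_1$, both in non-increasing order. The min-max
principle, applied to $\Hm+\cC_0^{-1}$, gives
$1/\lambda_j\ge1/\lambda_j^0-\gamma$, so $\lambda_j\le2\lambda_j^0$ for large
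$j$. Also $j(\lambda_j^0)^p\le\sum_i(\lambda_i^0)^p<\infty$ for
$p>d/(2\alpha)$. Hence
\begin{equation}\label{eq:decay}
\lambda_j=O(j^{-a})\qquad\text{for every }a<2\alpha/d .
\end{equation}

\subsection{The parametric integral}
Let $\rho$ be the standard normal density and $\mu$ the corresponding product
measure on the sequence space $\Xi=\R^\infty$. We write $\|\cdot\|$ for the
norm of $L^2(\mu)$. Given a QoI $Q:X\to\R$, the task is to compute
$\E[g]=\int_\Xi g\,d\mu$, where
\begin{equation}\label{eq:g}
g(\xi)=Q(m^1(\xi)),\qquad
m^1(\xi)=m_1+\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\psi_j .
\end{equation}
The series converges in $X$ exactly when $\sum_j\lambda_j\xi_j^2<\infty$. This
holds almost surely by \eqref{eq:decay}, and it is unaffected by changing
finitely many coordinates. We set $g=0$ where the series diverges. For a
nonlinear problem, a posterior expectation is a quotient of two integrals of
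this form \cite[(3.15)]{CVG}.

\section{Sparse Quadrature and Its Convergence}\label{sec:quad}

After defining the quadrature, we estimate its error first in one variable,
then in infinitely many, and finally for the integrand \eqref{eq:g}.

\subsection{Sparse quadrature}
Let $If=\int_\R f\rho\,dx$ and $\|f\|_\rho^2=I(f^2)$. Put $\cQ_{-1}=0$ and
$\cQ_0f=f(0)$. For $n\ge1$ let $\cQ_n$ be a Gauss--Hermite rule for $I$ with
at least $n+1$ nodes, the usual choice being exactly $n+1$. Recall that the
rule with $L$ nodes has positive weights and is exact on the space
$\mathbb{P}_{2L-1}$ of polynomials of degree at most $2L-1$. For $n\ge0$ define
\[
E_n=I-\cQ_{n-1},\qquad \triangle_n=\cQ_n-\cQ_{n-1}=E_n-E_{n+1}.
\]

Let $\cF$ be the set of finitely supported sequences in
$\N_0=\{0,1,\dots\}$. We use the notation $|\kappa|=\sum_j\kappa_j$,
$|\kappa|_\infty=\max_j\kappa_j$, $\kappa!=\prod_j\kappa_j!$,
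$t^\kappa=\prod_jt_j^{\kappa_j}$ and $n\wedge k=\min(n,k)$. For $\nu\in\cF$,
the number $\triangle_\nu(g)$ is obtained by applying $\triangle_{\nu_j}$ in
each variable $\xi_j$; in particular, the variables with $\nu_j=0$ are set to
zero. The sparse quadrature on a finite set $\Lambda\subset\cF$ is
\[
\cQ_\Lambda(g)=\sum_{\nu\in\Lambda}\triangle_\nu(g).
\]
The set $\Lambda$ is \emph{admissible} if it is downward closed in the
coordinatewise order. Given an integer $r\ge1$ and positive numbers $\tau_j$,
the weights of \cite[(4.8)]{CVG} are
\begin{equation}\label{eq:b}
b_\nu=\prod_{j\ge1}b_j(\nu_j),\qquad
b_j(n)=\sum_{l=0}^r\binom nl\tau_j^{2l}.
\end{equation}
We denote by $\Lambda_N$ a set of $N$ indices with the smallest $b_\nu$, ties
being broken arbitrarily.

\subsection{The error in one variable}

\begin{lemma}\label{lem:1d}
Let $n,R\ge1$ be integers and $k=n\wedge R$. If $f\in C^{2k}(\R)$ and
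$\|f^{(l)}\|_\rho<\infty$ for $0\le l\le2k$, then
\[
|E_nf|\le7\,(R/n)^{R-1/2}\,\|f^{(2k)}\|_\rho .
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=e^{x^2/3}$, so that $I\phi=\sqrt3$. By the Cauchy--Schwarz
inequality,
\[
|f(x)-f(0)|\le\big(\sqrt{2\pi}\,|x|\,e^{x^2/2}\big)^{1/2}\|f'\|_\rho
\le2\phi(x)\|f'\|_\rho .
\]
We bound $\cQ_{n-1}\phi$ by Markov's classical argument. Let
$p\in\mathbb{P}_{2L-1}$ match $\phi$ and $\phi'$ at the nodes $x_1,\dots,x_L$
of $\cQ_{n-1}$. The interpolation remainder
$\phi(x)-p(x)=\phi^{(2L)}(\zeta_x)\prod_i(x-x_i)^2/(2L)!$ is nonnegative,
because all even derivatives of $\phi$ are. Thus
$\cQ_{n-1}\phi=\cQ_{n-1}p=Ip\le\sqrt3$, and
\[
|E_nf|=|E_n(f-f(0))|\le4\sqrt3\,\|f'\|_\rho\le7\|f'\|_\rho .
\]
Since $E_n$ vanishes on $\mathbb{P}_{2n-1}$, we may replace $\|f'\|_\rho$ here
by the distance $\delta$ from $f'$ to $\mathbb{P}_{2n-2}$ in that norm.

The orthonormal Hermite polynomials satisfy
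$(H_{l-1}\rho)'=-\sqrt l\,H_l\rho$. Hence $I(uH_l)=l^{-1/2}I(u'H_{l-1})$
whenever $\|u\|_\rho$ and $\|u'\|_\rho$ are finite; there are no boundary
terms, as $uH_{l-1}\rho$ and its derivative are integrable. Using this $2k-1$
times in Parseval's identity, we get
\[
\delta^2=\sum_{l\ge2n-1}\big(I(f'H_l)\big)^2
=\sum_{l\ge2n-1}\frac{\big(I(f^{(2k)}H_{l-2k+1})\big)^2}{l(l-1)\cdots(l-2k+2)}
\le(k/n)^{2k-1}\|f^{(2k)}\|_\rho^2,
\]
because each factor of the denominator is at least $n-k+1\ge n/k$. Finally
$(k/n)^{k-1/2}\le(R/n)^{R-1/2}$, since either $k=R$ or $k=n\le R$.
\end{proof}

\subsection{The error in infinitely many variables}
Let $\cS$ be the class of measurable $h:\Xi\to\R$ that are $C^\infty$ in every
finite set of variables, the others being fixed, and satisfy
$\|\partial^\kappa h\|<\infty$ for all $\kappa\in\cF$. The quadrature nodes
form a null set, so the values there must be tied to the integral. We use the
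following weak form of continuity: for every finitely supported $x\in\Xi$,
\begin{equation}\label{eq:cont}
\lim_{J\to\infty}g(x_1,\dots,x_J,\xi_{J+1},\xi_{J+2},\dots)=g(x)
\qquad\text{for $\mu$-almost every }\xi .
\end{equation}
The integrand \eqref{eq:g} has this property if $Q$ is continuous, since the
tails of a convergent series tend to zero.

\begin{proposition}\label{prop:main}
Let $R\ge2$ be an integer, let $t_j\ge1$ for $j\ge1$, and put
\[
w_\nu=\prod_{j\ge1}w_j(\nu_j),\qquad w_j(n)=(n+1)^{R-2}\,t_j^{\,n\wedge R}.
\]
There is a constant $K$, depending only on $R$, such that for every $g\in\cS$
satisfying \eqref{eq:cont} and every finite $\Lambda\subset\cF$,
\begin{equation}\label{eq:prop}
|\E[g]-\cQ_\Lambda(g)|\le\frac{M}{\inf_{\nu\notin\Lambda}w_\nu},
\qquad\text{where }
M=\sum_{\kappa\in\cF,\ |\kappa|_\infty\le R}(Kt)^\kappa\,\|\partial^{2\kappa}g\| .
\end{equation}
\end{proposition}

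\begin{proof}
A superscript $j$ means that a functional acts on the variable $\xi_j$, the
result being viewed as a function on $\Xi$. The operator $E_0^j=I^j$ is a
contraction of $L^2(\mu)$. For $h\in\cS$ and $n\ge1$, Lemma~\ref{lem:1d},
squared and integrated over the other variables, gives
\begin{equation}\label{eq:En}
\|E_n^jh\|\le7\,(R/n)^{R-1/2}\,\|\partial_j^{2(n\wedge R)}h\| .
\end{equation}
Let $K=14\sum_{n\ge1}(n+1)^{R-2}(R/n)^{R-1/2}$, which is finite and exceeds
one. Since $\triangle_n=E_n-E_{n+1}$, and $w_j$ is non-decreasing with
$w_j(0)=1$, we obtain the basic inequality
\begin{equation}\label{eq:key}
\sum_{n\ge0}w_j(n)\|\triangle_n^jh\|
\le\|h\|+2\sum_{n\ge1}w_j(n)\|E_n^jh\|
\le\sum_{k=0}^R(Kt_j)^k\,\|\partial_j^{2k}h\| .
\end{equation}

The operator $\triangle_n^j$ is a finite combination of evaluations in
$\xi_j$. It therefore commutes with $\partial_i$ for $i\ne j$, and by
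\eqref{eq:key} it maps $\cS$ into $\cS$. For $\nu\in\N_0^J\subset\cF$ let
$T_\nu^J=\triangle^1_{\nu_1}\cdots\triangle^J_{\nu_J}$, which leaves the
variables beyond $J$ free. Applying \eqref{eq:key} for $j=1,\dots,J$ in turn
yields
\begin{equation}\label{eq:tensor}
\sum_{\nu\in\N_0^J}w_\nu\|T_\nu^Jg\|
\le\sum_{\kappa\in\{0,\dots,R\}^J}(Kt)^\kappa\|\partial^{2\kappa}g\|\le M .
\end{equation}
By \eqref{eq:En}, $I^jh=\sum_{n\ge0}\triangle_n^jh$ in $L^2(\mu)$ for
$h\in\cS$. Using this for $j=J,\dots,1$, together with the continuity of each
$I^j$, we find $I^1\cdots I^Jg=\sum_{\nu\in\N_0^J}T_\nu^Jg$. The order of
summation is immaterial by \eqref{eq:tensor}. Hence, once $J$ is so large that
$\Lambda\subset\N_0^J$,
\begin{equation}\label{eq:finiteJ}
\Big\|I^1\cdots I^Jg-\sum_{\nu\in\Lambda}T_\nu^Jg\Big\|
\le\sum_{\nu\in\N_0^J\setminus\Lambda}\|T_\nu^Jg\|
\le\frac{M}{\inf_{\nu\notin\Lambda}w_\nu}.
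\end{equation}

Now let $J\to\infty$. We have $I^1\cdots I^Jg\to\E[g]$ in $L^2(\mu)$, because
the operators are contractions and the claim is clear for functions of
finitely many variables, which are dense. By \eqref{eq:cont},
$\sum_{\nu\in\Lambda}T_\nu^Jg\to\cQ_\Lambda(g)$ almost everywhere. Fatou's
lemma turns \eqref{eq:finiteJ} into \eqref{eq:prop}.
\end{proof}

\subsection{Dimension-independent convergence}

It remains to count the weights and to sum the series $M$. Derivatives of $Q$
are Fr\'echet derivatives, and $\tau_j\asymp j^\beta$ means that
$\tau_j/j^\beta$ stays between two positive constants.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $Q:X\to\R$ have derivatives of all
orders such that, for some constant $C_Q$,
\begin{equation}\label{eq:hyp}
\int_\Xi\big|D^kQ(m^1(\xi))(\psi_{j_1},\dots,\psi_{j_k})\big|^2\,d\mu(\xi)
\le C_Q\,k!
\end{equation}
for all $k\ge0$ and $j_1,\dots,j_k\ge1$. Choose $0<1/q<\beta<\alpha/d-1/2$,
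and in \eqref{eq:b} take $\tau_j\asymp j^\beta$ and any integer $r>2/q$. Then
the sets $\Lambda_N$ exist and are admissible, and the integrand \eqref{eq:g}
satisfies
\begin{equation}\label{eq:rate}
|\E[g]-\cQ_{\Lambda_N}(g)|\le C\,(N+1)^{-2/q}
\end{equation}
with $C$ independent of $N$. In particular, every rate $(N+1)^{-s}$ with
$s<2\alpha/d-1$ is attained.
\end{theorem}

\begin{proof}
\emph{The weights.} Let $n\ge1$ and keep only the term $l=n\wedge r$ in
\eqref{eq:b}. Since $\binom nl\ge(n/r)^r$ and $\inf_j\tau_j>0$, we have
$b_j(n)\ge c\,n^r\tau_j^2$ with $c>0$ independent of $n$ and $j$. As $rq/2>1$
and $\sum_j\tau_j^{-q}<\infty$,
\[
B:=\sum_{\nu\in\cF}b_\nu^{-q/2}
\le\prod_{j\ge1}\Big(1+c^{-q/2}\tau_j^{-q}\sum_{n\ge1}n^{-rq/2}\Big)<\infty .
\]
Only finitely many $b_\nu$ can thus lie below a given bound, so $\Lambda_N$
exists. It is admissible because each $b_j$ is strictly increasing. At least
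$N+1$ indices have $b_\nu\le b_*:=\min_{\nu\notin\Lambda_N}b_\nu$, whence
\begin{equation}\label{eq:count}
1/b_*\le\big(B/(N+1)\big)^{2/q}.
\end{equation}
Moreover,
\begin{equation}\label{eq:bupper}
b_j(n)\le(n+1)^r(1+\tau_j^2)^{n\wedge r}.
\end{equation}
So $b_\nu\le w_\nu$ if we take $R=r+2$ and $t_j=1+\tau_j^2$ in
Proposition~\ref{prop:main}.

\emph{The derivatives.} The chain rule and \eqref{eq:hyp} give
$\|\partial^\kappa g\|^2\le C_Q|\kappa|!\,\lambda^\kappa$. Thus $g\in\cS$, and
\eqref{eq:cont} holds because $Q$ is continuous. By
Proposition~\ref{prop:main} the error is at most $M/b_*$, and by
\eqref{eq:count} it suffices to show that $M<\infty$. We have
$\sqrt{(2k)!}\le2^kk!$, and $\kappa!\le R^{|\kappa|}$ if
$|\kappa|_\infty\le R$. Therefore
\[
M\le\sqrt{C_Q}\sum_{|\kappa|_\infty\le R}\frac{|\kappa|!}{\kappa!}\,\eta^\kappa,
\qquad\eta_j=2KR\,t_j\lambda_j .
\]
Here $\sum_j\eta_j<\infty$, by \eqref{eq:decay} and $2\beta+1<2\alpha/d$.
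Decrease finitely many $\eta_j$ to obtain a positive sequence $\tilde\eta$
with $\sum_j\tilde\eta_j\le1/2$, and let
$A=\prod_j(\eta_j/\tilde\eta_j)^R<\infty$. Then
$\eta^\kappa\le A\tilde\eta^\kappa$ for $|\kappa|_\infty\le R$, and the
multinomial theorem gives
\[
M\le A\sqrt{C_Q}\,\sum_{k\ge0}\Big(\sum_{j\ge1}\tilde\eta_j\Big)^k
\le2A\sqrt{C_Q}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 4.5]{CVG}. The index sets there
are built from the same $\beta$, $q$ and $\tau_j$, with $r$ the least integer
above $14/q$, and the exponent obtained is $1/q-1/2$ in place of $2/q$. A
single choice with $2/q\ge\alpha/d-1$ gives all the rates $s<\alpha/d-1$ of
that theorem at once. Fr\'echet differentiability was used only to ensure
\eqref{eq:cont} and smoothness of $g$ in finitely many variables, so
directional derivatives suffice whenever these two properties hold.
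\end{remark}

The result for moments of linear functionals \cite[Theorem 4.6]{CVG} is a
special case.

\begin{corollary}
Under Assumption~\ref{ass}, the bound \eqref{eq:rate} holds for
$Q(m)=f(m)^n$, where $f$ is a bounded linear functional on $X$ and $n\ge1$ is
an integer.
\end{corollary}

\begin{proof}
Derivatives of order $k>n$ vanish. For $k\le n$ the derivative in
\eqref{eq:hyp} has modulus at most $n!\,\|f\|_{X'}^k|f(m^1(\xi))|^{n-k}$, and
the Gaussian variable $f(m^1(\xi))$ has finite moments.
\end{proof}

\begin{remark}
Suppose that $\cQ_n$ has $n+1$ nodes and $r>4/q$. Counting as in
\cite{ZS,Dung}, the number $N_p$ of nodes of $\cQ_{\Lambda_N}$ satisfies
\[
N_p\le\sum_{\nu\in\Lambda_N}\prod_j(\nu_j+1)
\le b_*^{q/2}\sum_{\nu\in\cF}b_\nu^{-q/2}\prod_j(\nu_j+1).
\]
The last series converges by the estimate used for $B$. The error bound
$M/b_*$ is therefore also $O(N_p^{-2/q})$.
\end{remark}

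\section{An Example with Explicit Error}\label{sec:example}

Suppose that the eigenvalues of $\cA$ grow like $j^{2/d}$ and that $\Hm$ is
bounded. The min-max principle gives
$1/\lambda_j\le1/\lambda_j^0+\|\Hm\|_{X\to X}$, so that
$\lambda_j\ge c\,j^{-2\alpha/d}$ with $c>0$. Consider
\[
Q(m)=\|m-m_1\|_X^2,\qquad g(\xi)=\sum_{j\ge1}\lambda_j\xi_j^2 .
\]
Condition \eqref{eq:hyp} holds: $\|g\|\le\sqrt3\sum_j\lambda_j$, the first and
second derivatives of $Q$ along the eigenfunctions are
$2\sqrt{\lambda_j}\,\xi_j$ and $2\delta_{ij}$, and the higher ones vanish. By
exactness of the univariate rules, $\triangle_\nu(\xi_j^2)$ is one if $\nu$ is
the $j$-th unit index $e_j$, and zero otherwise. For any set $\Lambda$ of $N$
indices it follows that
\[
\E[g]-\cQ_\Lambda(g)=\sum_{j:\,e_j\notin\Lambda}\lambda_j
\ge\sum_{j>N}\lambda_j\ge c'\,(N+1)^{-(2\alpha/d-1)},\qquad c'>0 .
\]
Hence no choice of indices, adaptive or not, can give an exponent above
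$2\alpha/d-1$ under the hypotheses of Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:concl}

The convergence theorem for Hessian-based sparse quadrature follows from the
univariate inequality \eqref{eq:key}, a count of the weights and the
multinomial theorem. The argument also shows that the a priori index sets of
\cite{CVG} give convergence for every $\alpha>d/2$, with exponents arbitrarily
close to the best possible one. As in \cite{CVG}, a nonlinear inverse problem
is covered once \eqref{eq:hyp} has been checked for its two integrands, and
the upper bounds do not extend to the a posteriori construction of the
indices.

\appendix
\section{Integrands of finite smoothness}\label{app}

This appendix is not used above. It derives from Proposition~\ref{prop:main}
the theorem of \cite{Chen} in the form quoted in \cite[Theorem 4.1]{CVG}, with
point values understood in the sense of \eqref{eq:cont}.

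Let $0<q<2$, $\sum_j\tau_j^{-q}<\infty$ and $r>14/q$. Suppose that $g$
satisfies \eqref{eq:cont}, that its derivatives $\partial^\kappa g$ with
$|\kappa|_\infty\le r$ are continuous in every finite set of variables, and
that
\[
S:=\sum_{|\kappa|_\infty\le r}\frac{\tau^{2\kappa}}{\kappa!}
\|\partial^\kappa g\|^2<\infty .
\]
Take $R=\lfloor r/2\rfloor$, $t_j=(1+\tau_j^2)^{1-q/4}$ and $\theta=1/2-q/4$.
The proof of Proposition~\ref{prop:main} differentiates at most $2R\le r$
times in each variable, so it applies to $g$. From $rq>14$ we get
$\theta r\le R-2$ and $\theta r\le(1-q/4)R$. As also $\theta\le1-q/4$, the
bound \eqref{eq:bupper} gives $b_\nu^\theta\le w_\nu$. By the Cauchy--Schwarz
inequality,
\[
M^2\le S\prod_{j\ge1}\sum_{k=0}^R(2k)!\,\big(Kt_j/\tau_j^2\big)^{2k}<\infty,
\]
since $(t_j/\tau_j^2)^2=O(\tau_j^{-q})$. The admissibility of $\Lambda_N$ and
the count \eqref{eq:count} used only $r>2/q$ and $\sum_j\tau_j^{-q}<\infty$.
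Consequently
\[
|\E[g]-\cQ_{\Lambda_N}(g)|\le M\,b_*^{-\theta}\le C\,(N+1)^{-(1/q-1/2)} .
\]

\end{document}
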